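\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Zad}{Z_{\mathrm{ad}}}
\DeclareMathOperator{\dist}{dist}

\title[Control problems with quasi-minimization constraints]
{Localization of control problems with quasi-minimization constraints:
a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

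\begin{document}

\begin{abstract}
We consider optimal control problems whose states minimize a quasiconvex
nonlocal energy up to a tolerance $\ep$. A recent theorem of Siktar states
that, for every $\ep>0$, optimal pairs converge to optimal pairs of the local
problem as the fractional order tends to $1$ or the horizon tends to $0$.
We show by an example that this statement is false in both limits.

We give a short proof, under the original hypotheses, that the conclusion
holds whenever the local optimal value is left-continuous at $\ep$. This
excludes at most countably many tolerances, and none if the energy is convex.
The conclusion holds for every $\ep\ge0$ if the nonlocal tolerance is enlarged
by a suitable vanishing amount.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the family of control problems
\begin{equation}\label{eq:intro}
\begin{cases}
\text{minimize } \cF_h(u,g) \text{ over } (u,g)\in X_h\times\Zad,\\
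\text{subject to } \cW_h(u,g)\le \inf_{X_h}\cW_h(\cdot,g)+\ep .
\end{cases}
\end{equation}
The energy $\cW_h$ and the cost $\cF_h$ are quasiconvex integrals of a
nonlocal gradient of order $s$ and horizon $\de$. The parameter $h$ is either
$1-s$ or $\de$, and $h=0$ denotes the problem with the classical gradient.

Cueto and Siktar \cite{CS} studied the case $\ep=0$, where non-uniqueness of
energy minimizers obstructs the limit $h\to0$. Siktar \cite{S} introduced the
tolerance $\ep>0$. His main results, \cite[Theorems 4.10 and 4.20]{S}, assert
that for each fixed $\ep>0$ the solutions of \eqref{eq:intro} converge along a
subsequence to a solution of the local problem, with convergence of the costs.

\emph{That assertion cannot be proved as stated, because it is false.}
Theorem~\ref{thm:counter} gives data satisfying the hypotheses of \cite{S} for
which the local solution is unique and all admissible nonlocal states stay a
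fixed distance away from it. We therefore prove a corrected statement,
Theorem~\ref{thm:main}. It makes no additional assumption on the energy, the
cost, the controls or the domain, and it gives the full conclusion of
\cite{S} in each of the following cases:
\begin{itemize}
\item for every $\ep>0$ outside an at most countable set, namely the set where
the local optimal value fails to be left-continuous;
\item for every $\ep>0$, if all local minimizers of the limiting energies are
global minimizers;
\item for every $\ep\ge0$, if the nonlocal problems are given the tolerance
$\ep+\tau_h$ for suitable $\tau_h\to0$.
\end{itemize}

The argument in \cite{S} uses $\Gamma$-convergence theorems, uniform Poincar\'e
inequalities and compactness theorems from \cite{CKS1,CKS2,CS}. It then builds
recovery sequences by interpolating between a given state and nonlocal
minimizers. We replace this by two observations. The first is the estimate
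$\|u-Q_h*u\|_p\le o(1)\|D_hu\|_p$, where $D_hu=\nabla(Q_h*u)$ is the nonlocal
gradient. It reduces both limits to the classical Poincar\'e and Rellich
theorems. The second is that no recovery sequence has to be built. A smooth
state that satisfies the local constraint strictly is admissible for all small
$h$, and monotonicity of the optimal value in $\ep$ does the rest. We use no
result of \cite{S} or \cite{CS}, and every result on nonlocal gradients that we
quote concerns fixed $s$ and $\de$.

Several of the ideas have earlier sources. Passing from $u$ to $Q_h*u$ is the
translation method of \cite{BCM2,CKS1}. The fractional fundamental theorem of
calculus was used for the limit $s\to1^-$ in \cite{BCM1}. Strictly admissible
states appear in Case~1 of the proof of \cite[Theorem 4.10]{S}, and much earlier
as strict $\ep$-solutions in the work of Loridan, Lignola and Morgan on bilevel
optimization \cite{LoM,LiM}. Inequality \eqref{eq:upper} below has a
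finite-dimensional relative in \cite[Theorem 2.2(a)]{R}. Adjusting the heights
of sublevel sets to make them converge is an idea of Beer, Rockafellar and Wets
\cite{BRW}.

Section~\ref{sec:prelim} fixes the setting and proves the estimate above.
Section~\ref{sec:exist} contains a closedness lemma and the existence of
solutions. Section~\ref{sec:asymp} contains the convergence theorem and the
counterexample, and Section~\ref{sec:concl} lists two remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\Om\subset\R^n$ be open and bounded, let $1<p<\infty$ and $p'=p/(p-1)$, and
put $\Om_\de=\Om+B(0,\de)$ and
$\Om_{-\de}=\{x:\dist(x,\R^n\setminus\Om)>\de\}$. Functions are extended by
zero, $\|\cdot\|_p$ is the norm of $L^p(\R^n)$, and matrices carry the Frobenius
norm. Constants $C$ do not depend on $h$. Fix a radial, radially nonincreasing
cut-off $w\in C_c^\infty(B(0,1))$ that equals $1$ near the origin, and set
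\[
c_{n,s}=\frac{2^s\,\Gamma(\frac{n+s+1}{2})}{\pi^{n/2}\,\Gamma(\frac{1-s}{2})},
\qquad -1\le s<1 .
\]
We treat two regimes together.
\begin{itemize}
\item[(S)] The horizon $\de$ is fixed, $h=1-s$, $\tOm=\Om_{-\de}\neq\emptyset$,
and $\rho_h(x)=c_{n,s}\,w(x/\de)\,|x|^{1-n-s}$.
\item[(H)] The order $s\in(0,1)$ is fixed, $h=\de$, $\tOm=\Om$, and
$\rho_h(x)=\de^{-n}\rho(x/\de)$, where $\rho$ is the multiple of
$w(x)|x|^{1-n-s}$ with $\int\rho=n$.
\end{itemize}
The normalization in (H) is that of \cite{CKS2}, on which
\cite[Section 4.3]{S} relies. It is left implicit in \cite{S}, but it is needed
for the nonlocal gradients to converge to $\nabla$.

For smooth $u$ the \textbf{nonlocal gradient} is
\[
D_hu(x)=\int_{\R^n}\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,
\rho_h(x-y)\,dy .
\]
The state space $X_h=H_0^{s,p,\de}(\Om_{-\de};\R^n)$ consists of the functions
that vanish outside $\Om_{-\de}$ and lie in the closure of
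$C_c^\infty(\R^n;\R^n)$ under the norm
$\|u\|_{L^p(\Om_\de)}+\|D_hu\|_{L^p(\Om)}$. For $h=0$ we put
$X_0=W_0^{1,p}(\tOm;\R^n)$ and $D_0=\nabla$.

\subsection{Functional analytic framework}

Write $\rho_h(x)=\bar\rho_h(|x|)$ and
$Q_h(x)=\int_{|x|}^\infty\bar\rho_h(t)\,t^{-1}dt$. This kernel is nonnegative and
has compact support in $B(0,\de)$. We quote four facts, each for fixed
$s\in(0,1)$ and $\de>0$.
\begin{itemize}
\item[(F1)] For smooth $u$ one has $D_hu=Q_h*\nabla u$
\cite[Proposition 4.3]{BCM2}.
\item[(F2)] There is $C_h$ such that
$\|f\|_p\le C_h(\|Q_h*f\|_p+\|\nabla(Q_h*f)\|_p)$ for all
$f\in C_c^\infty(\R^n)$. See \cite[Theorem 2]{CKS1}, which is Theorem 2.13 in
the arXiv version.
\item[(F3)] Let $D^s$ be the Riesz fractional gradient, defined like $D_h$ with
the kernel $c_{n,s}|x|^{1-n-s}$, and let $K_s(x)=c_{n,-s}\,x\,|x|^{s-n-1}$. Then
$f=K_s*D^sf$ for all $f\in C_c^\infty(\R^n)$, where the convolution includes a
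dot product \cite[Theorem 1.12]{SS}. The classical formula $f=K_1*\nabla f$
corresponds to $s=1$.
\item[(F4)] The space $X_h$ is reflexive and embeds compactly in $L^p$; see
\cite[Section 3 and Theorem 7.3]{BCM2}. This is needed only for existence.
\end{itemize}

By (F1) and density, every $u\in X_h$ satisfies
\begin{equation}\label{eq:translate}
Q_h*u\in W^{1,p}(\R^n;\R^n),\qquad
\operatorname{supp}(Q_h*u)\Subset\Om,\qquad D_hu=\nabla(Q_h*u).
\end{equation}
By mollification, any $\varphi\in X_0$ with compact support in $\tOm$ lies in
$X_h$ for small $h$, and $D_h\varphi=Q_h*\nabla\varphi$. We also have
\begin{equation}\label{eq:mass}
\|Q_h\|_1\le\de^{1-s}\ \text{ in (S)},\qquad \|Q_h\|_1=1\ \text{ in (H)}.
\end{equation}
Indeed, $\|Q_h\|_1=\frac1n\int\rho_h$ by Fubini's theorem. In (S) this is at
most $\kappa(s)\de^{1-s}$, where
\[
\kappa(s)=\frac{|B(0,1)|\,c_{n,s}}{1-s}
=\frac{2^{s-1}\,\Gamma(\frac{n+s+1}{2})}{\Gamma(\frac n2+1)\,\Gamma(\frac{3-s}{2})}.
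\]
Since $\Gamma'/\Gamma$ is increasing, $(\log\kappa)'\ge\log2+\Gamma'(1)>0$ on
$(0,1)$. Hence $\kappa(s)\le\kappa(1)=1$.

The next lemma is the only nonlocal estimate that has to be uniform in $h$.

\begin{lemma}[Comparison estimate]\label{lem:compare}
There are $h_0>0$ and bounded numbers $\eta_h$, with $\eta_h\to0$ as $h\to0$,
such that
\[
\|u-Q_h*u\|_p\le\eta_h\|D_hu\|_p
\qquad\text{for all } 0<h\le h_0 \text{ and } u\in X_h .
\]
\end{lemma}

\begin{proof}
Put $v=Q_h*u$. By \eqref{eq:translate}, after mollifying and taking components
we may assume that $u$ and $v$ are scalar functions in $C_c^\infty(\Om)$.

\emph{Regime} (H). Here $Q_h=\de^{-n}Q(\cdot/\de)$, where $Q=Q_1$ is a
probability density on the unit ball. Given $f\in C_c^\infty(\R^n)$, put
$k=Q*f$ and apply (F2) to $f-k$:
\[
\|f-k\|_p\le C_1\big(\|k-Q*k\|_p+\|\nabla k-Q*\nabla k\|_p\big)
\le3C_1\|\nabla k\|_p .
\]
Taking $f=u(\de\,\cdot)$ gives $k=v(\de\,\cdot)$, so
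$\|u-v\|_p\le3C_1\de\|\nabla v\|_p$.

\emph{Regime} (S). As in \cite{CKS1}, subtracting the definitions gives
$D^su=D_hu+r_s*u$ with the odd kernel
\[
r_s(y)=-c_{n,s}\,\big(1-w(y/\de)\big)\,y\,|y|^{-n-s-1}.
\]
By (F3), $u=K_s*D^su$ and $v=K_1*D_hu$. Therefore
\[
u-v=(K_s-K_1)*D_hu+(K_s*r_s)*u .
\]
For $\frac12\le s\le1$ we have
$|K_s(x)|\le C(1+|x|^{1/2-n}\mathbf 1_{\{|x|<1\}})$. Thus $K_s\to K_1$ in
$L^1_{\mathrm{loc}}$ as $s\to1$, by dominated convergence. The same bound gives
$\|K_s*r_s\|_\infty\le C(\|r_s\|_1+\|r_s\|_\infty)$. This tends to $0$, because
$c_{n,s}\to0$ and $w=1$ near the origin. Since $u$ and $v$ are supported in the
bounded set $\Om$, Young's inequality yields
\[
\|u-v\|_p\le o(1)\big(\|D_hu\|_p+\|u\|_p\big),
\]
with $o(1)$ independent of $u$. The classical Poincar\'e inequality for $v$
gives $\|u\|_p\le\|u-v\|_p+C\|D_hu\|_p$. For small $h$ the term $\|u-v\|_p$ is
absorbed on the left.
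\end{proof}

From now on $0\le h\le h_0$. The lemma has two immediate consequences:
\begin{align}
\|u\|_p&\le C\|D_hu\|_p &&\text{for } u\in X_h,\label{eq:poincare}\\
D_h\varphi&\to\nabla\varphi\ \text{ in $L^p$ as } h\to0
&&\text{for } \varphi\in C_c^\infty(\tOm;\R^n).\label{eq:consistent}
\end{align}
For the first, use the classical Poincar\'e inequality for $Q_h*u$. For the
second, apply the lemma to each $\partial_i\varphi$ and use \eqref{eq:mass}. The
lemma also gives a direct proof of the compactness known from
\cite[Lemma 9]{CKS1} and \cite[Lemma 3.6]{CKS2}.

\begin{lemma}[Compactness]\label{lem:compact}
Let $h_j\to0^+$ and $u_j\in X_{h_j}$, with $\|D_{h_j}u_j\|_p$ bounded. Then there
is $u\in X_0$ such that, along a subsequence, $u_j\to u$ and
$D_{h_j}u_j\rightharpoonup\nabla u$ in $L^p$.
\end{lemma}

\begin{proof}
By \eqref{eq:translate}, the functions $Q_{h_j}*u_j$ are bounded in
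$W_0^{1,p}(\Om;\R^n)$. A subsequence converges to some $u$, weakly in that space
and strongly in $L^p$. By Lemma~\ref{lem:compare}, $u_j\to u$ in $L^p$ as well.
This completes the proof in (H).

In (S), $u$ vanishes a.e.\ outside $\tOm$. We check that this implies
$u\in X_0$, without assuming any boundary regularity. Let
$d=\dist(\cdot,\R^n\setminus\tOm)$ and $0<r<\de$. The complement of $\tOm$ is a
union of closed balls of radius $\de$. So if $d(x)<2r$, then $B=B(x,4r)$ contains
a ball of radius $r$ on which $u=0$, and hence
$\int_B|u|^p\le Cr^p\int_B|\nabla u|^p$. Summing over a cover with bounded
overlap gives
\[
r^{-p}\int_{\{d<2r\}}|u|^p\le C\int_{\{0<d<6r\}}|\nabla u|^p\to0
\qquad\text{as } r\to0 .
\]
Thus the functions $\min\{1,(d/r-1)_+\}\,u$, which have compact support in
$\tOm$, converge to $u$ in $W^{1,p}$.
\end{proof}

\subsection{Energies and cost functionals}

The following hypotheses are implied by
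\cite[Assumptions 2.10, 2.13 and 2.15]{S}. Unlike \cite{S}, we do not require
$F$ to be coercive.

\begin{assumption}\label{ass}
The set $\Zad\subset L^{p'}(\Om;\R^n)$ is nonempty, closed and convex. The weight
$\Lambda\in L^\infty(\Om)$ has a positive lower bound. The Carath\'eodory
integrands $W,F:\Om\times\R^n\times\R^{n\times n}\to\R$ are quasiconvex in the
last variable, and for some $c,C>0$,
\[
c|A|^p-C\le W(x,z,A)\le C(1+|z|^p+|A|^p),\qquad
-C\le F(x,z,A)\le C(1+|z|^p+|A|^p).
\]
\end{assumption}

For $(u,g)\in X_h\times\Zad$ define the energy, the cost and the
\textbf{energy gap} by
\begin{align*}
\cW_h(u,g)&=\int_\Om\big(W(x,u,D_hu)-g\cdot u\big)\,dx,\\
\cF_h(u,g)&=\int_\Om\big(F(x,u,D_hu)+\Lambda|g|^{p'}\big)\,dx,\\
\cG_h(u,g)&=\cW_h(u,g)-m_h(g),\qquad m_h(g)=\inf_{X_h}\cW_h(\cdot,g).
\end{align*}
The infimum is finite by \eqref{eq:poincare}. In \cite{S} the local energy is
integrated over $\tOm$ only. This changes $\cW_0$ by a constant and leaves
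$\cG_0$ unchanged.

By the growth bounds, the integrals of $W$ and $F$ are continuous under strong
$L^p$ convergence of their last two arguments. In particular,
$\cG_0(\cdot,g)$ and $\cF_0(\cdot,g)$ are continuous on $X_0$, and
\eqref{eq:consistent} gives
\begin{equation}\label{eq:smooth}
\cW_h(\varphi,g)\to\cW_0(\varphi,g),\quad
\cF_h(\varphi,g)\to\cF_0(\varphi,g)
\qquad\text{for }\varphi\in C_c^\infty(\tOm;\R^n).
\end{equation}
We also use the classical lower semicontinuity theorem for quasiconvex
integrals, in the form given by \cite[Theorem 3.7]{FM} with
$\mathcal A=\operatorname{curl}$.
\begin{itemize}
\item[(F5)] Let $f$ be a Carath\'eodory integrand, quasiconvex in $A$, with
$-C\le f(x,z,A)\le C(1+|z|^p+|A|^p)$. If $u_j\to u$ in measure and
$\nabla v_j\rightharpoonup\nabla v$ in $L^p(\Om)$, then
$\int_\Om f(x,u,\nabla v)\le\liminf_j\int_\Om f(x,u_j,\nabla v_j)$.
\end{itemize}

\subsection{Problem formulation}

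\begin{problem}[$P_h(\ep)$]
Given $h\in[0,h_0]$ and $\ep\ge0$, find a pair that attains
\[
V_h(\ep)=\inf\{\cF_h(u,g):(u,g)\in X_h\times\Zad,\ \cG_h(u,g)\le\ep\}.
\]
\end{problem}

This is \cite[Problem 2.18]{S} for $h>0$ and \cite[Problem 4.1]{S} for $h=0$.
Each function $V_h$ is nonincreasing.

\section{Existence theory}\label{sec:exist}

One lemma serves both for existence and for the passage to the limit.

\begin{lemma}[Closedness]\label{lem:closed}
Suppose that either $h_j\to0^+$ and $h=0$, or $h_j=h$ for all $j$. Let
$(u_j,g_j)\in X_{h_j}\times\Zad$, with $\|g_j\|_{p'}$ and $\cG_{h_j}(u_j,g_j)$
bounded. Then there is $(u,g)\in X_h\times\Zad$ such that, along a subsequence,
$u_j\to u$ and $D_{h_j}u_j\rightharpoonup D_hu$ in $L^p$,
$g_j\rightharpoonup g$ in $L^{p'}$, and
\[
\Phi_h(u,g)\le\liminf_j\Phi_{h_j}(u_j,g_j)
\qquad\text{for each }\Phi\in\{\cW,\cF,\cG\}.
\]
\end{lemma}

\begin{proof}
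Comparison with the zero state and \eqref{eq:poincare} give
\[
c\|D_{h_j}u_j\|_p^p-C\|D_{h_j}u_j\|_p-C\le\cW_{h_j}(u_j,g_j)
\le\int_\Om W(x,0,0)\,dx+\cG_{h_j}(u_j,g_j).
\]
So $\|D_{h_j}u_j\|_p$ is bounded. The states converge along a subsequence by
Lemma~\ref{lem:compact} in the first case, and by (F4) or Rellich's theorem in
the second. The controls converge weakly along a further subsequence, and
$\Zad$ is weakly closed.

By \eqref{eq:translate}, each $D_{h_j}u_j$ is a classical gradient. Hence (F5)
and weak lower semicontinuity of the weighted $L^{p'}$ norm give the
inequalities for $\cW$ and $\cF$.

Let $\varphi\in C_c^\infty(\tOm;\R^n)$ in the first case and $\varphi\in X_h$ in
the second. In both cases $\cW_{h_j}(\varphi,g_j)\to\cW_h(\varphi,g)$, using
\eqref{eq:smooth} in the first. Therefore
\[
\cW_h(u,g)-\cW_h(\varphi,g)
\le\liminf_j\big(\cW_{h_j}(u_j,g_j)-\cW_{h_j}(\varphi,g_j)\big)
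\le\liminf_j\cG_{h_j}(u_j,g_j).
\]
By density, the supremum of the left side over $\varphi$ is $\cG_h(u,g)$.
\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
For all $h\in[0,h_0]$, $g\in\Zad$ and $\ep\ge0$, the infima $m_h(g)$ and
$V_h(\ep)$ are finite and attained.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:closed}, applied to a minimizing sequence of $\cW_h(\cdot,g)$,
gives a state with gap zero. Thus $P_h(\ep)$ has admissible pairs. Since
$F\ge-C$ and $\Lambda$ has a positive lower bound, a minimizing sequence for
$P_h(\ep)$ has bounded controls. Apply the lemma again.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{Convergence as $s\to1^-$ and as $\de\to0^+$}

Let $\ep_h\ge0$ with $\ep_h\to\ep$ as $h\to0^+$. We say that $P_h(\ep_h)$
\textbf{converges} to $P_0(\ep)$ if the following holds for every choice of
solutions $(u_h,g_h)$ of $P_h(\ep_h)$. Each sequence $h\to0^+$ has a subsequence
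along which
\[
u_h\to\bar u\ \text{ in } L^p,\qquad g_h\to\bar g\ \text{ in } L^{p'},\qquad
\cF_h(u_h,g_h)\to\cF_0(\bar u,\bar g),
\]
where $(\bar u,\bar g)$ solves $P_0(\ep)$. For $\ep_h=\ep$ this is the conclusion
of \cite[Theorems 4.10 and 4.20]{S}, with strong instead of weak convergence of
the controls.

For $\ep>0$ put $V_0(\ep^-)=\inf_{0\le a<\ep}V_0(a)$, and define the set of
\textbf{exceptional tolerances}
\[
N=\{\ep>0:V_0(\ep^-)>V_0(\ep)\}.
\]
It is at most countable, because $V_0$ is finite and monotone.

\begin{theorem}[Convergence of minimizers]\label{thm:main}
Under Assumption~\ref{ass}, the following hold in both regimes.
\begin{enumerate}
\item[(i)] If $\ep\in(0,\infty)\setminus N$ and $\ep_h\to\ep$, then $P_h(\ep_h)$
converges to $P_0(\ep)$. In particular, this holds for $\ep_h=\ep$.
\item[(ii)] If $\ep\in N$ and $(u,g)$ solves $P_0(\ep)$, then $\cG_0(u,g)=\ep$ and
$u$ is a local minimizer of $\cW_0(\cdot,g)$ in the norm of $X_0$. Hence $N$ is
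empty if all local minimizers are global, for example if $W$ is convex in
$(z,A)$.
\item[(iii)] There are $\tau_h\to0^+$, independent of $\ep$, such that
$P_h(\ep+\tau_h)$ converges to $P_0(\ep)$ for every $\ep\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that
\begin{equation}\label{eq:upper}
\limsup_{h\to0^+}V_h(b)\le V_0(a)\qquad\text{whenever } 0\le a<b .
\end{equation}
Let $(u,g)$ solve $P_0(a)$. Lemma~\ref{lem:closed}, applied to minimizers of
$\cW_h(\cdot,g)$, gives $\liminf_hm_h(g)\ge m_0(g)$. If
$\varphi\in C_c^\infty(\tOm;\R^n)$ is close enough to $u$ in $X_0$, then
\eqref{eq:smooth} yields
\[
\limsup_h\cG_h(\varphi,g)\le\cG_0(\varphi,g)<b .
\]
So $(\varphi,g)$ is admissible for $P_h(b)$ when $h$ is small, and
$\limsup_hV_h(b)\le\cF_0(\varphi,g)$. Let $\varphi\to u$.

\textbf{Step 2.} We show that $P_h(\ep_h)$ converges to $P_0(\ep)$ provided that
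$\ep_h\to\ep$ and
\begin{equation}\label{eq:criterion}
\limsup_{h\to0^+}V_h(\ep_h)\le V_0(\ep).
\end{equation}
By \eqref{eq:criterion} the optimal controls are bounded as $h\to0$.
Lemma~\ref{lem:closed} gives a subsequence and a limit $(\bar u,\bar g)$ with
$\cG_0(\bar u,\bar g)\le\ep$. Along that subsequence,
\[
V_0(\ep)\le\cF_0(\bar u,\bar g)\le\liminf_h\cF_h(u_h,g_h)
\le\limsup_h\cF_h(u_h,g_h)\le V_0(\ep).
\]
Thus the limit is optimal and the costs converge. Both terms of the cost are
lower semicontinuous along the subsequence, so each converges separately. In
particular $\int\Lambda|g_h|^{p'}\to\int\Lambda|\bar g|^{p'}$. By uniform
convexity, $g_h\to\bar g$ strongly.

\textbf{Step 3.} For (i), take $0<a<b<\ep$. Then $V_h(\ep_h)\le V_h(b)$ for small
$h$, so $\limsup_hV_h(\ep_h)\le V_0(a)$ by \eqref{eq:upper}. Since $\ep\notin N$,
letting $a\to\ep^-$ gives \eqref{eq:criterion}.

For (ii), suppose that $\cG_0(u,g)<\ep$ or that $u$ is not a local minimizer. In
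either case there are $u_k\to u$ in $X_0$ with $\cG_0(u_k,g)<\ep$. Then
$V_0(\ep^-)\le\cF_0(u_k,g)\to V_0(\ep)$, so $\ep\notin N$.

For (iii), list $N\cup\{0\}$ as $a_1,a_2,\dots$, allowing repetitions. By
\eqref{eq:upper} there is a strictly decreasing sequence $h_k\to0$ such that
\[
V_h(a_i+1/k)\le V_0(a_i)+1/k\qquad\text{for } i\le k \text{ and } 0<h\le h_k .
\]
Set $\tau_h=1/k$ for $h_{k+1}<h\le h_k$. Then \eqref{eq:criterion} holds for
$\ep=a_i$ and $\ep_h=a_i+\tau_h$. All other $\ep$ are covered by (i).
\end{proof}

\subsection{Failure at an exceptional tolerance}

We now show that the condition $\ep\notin N$ cannot be dropped. In the example,
the zero state lies at the bottom of an energy well, exactly $\ep$ above the
minimum. Nonlocality lowers the minimum but not this well, so the whole well
becomes inadmissible.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $p=2$, and consider either regime {\rm(S)} with $\de\le1$ or regime
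{\rm(H)}. Suppose that $\Zad$ contains $0$ and is bounded in $L^\infty$, as for a
box constraint containing $0$. Let $F(x,z,A)=|A|^2$ and $\Lambda=1$. Then there
are an integrand $W$, convex in $A$ and satisfying Assumption~\ref{ass}, and
numbers $\ep,\gamma>0$ such that:
\begin{enumerate}
\item[(a)] the only solution of $P_0(\ep)$ is $(0,0)$, and $V_0(\ep)=0$;
\item[(b)] for all small $h>0$, every admissible pair $(u,g)$ of $P_h(\ep)$
satisfies $\|u\|_2\ge\gamma$.
\end{enumerate}
\end{theorem}

These data satisfy the hypotheses of \cite{S}, including coercivity of $F$.
Nonlocal solutions exist by Proposition~\ref{prop:exist}. By (b) and
\eqref{eq:poincare}, neither their states nor their costs converge to the local
ones along any subsequence. This disproves \cite[Theorems 4.10 and 4.20]{S}.

\begin{proof}
Choose $M$ such that $|g|\le M$ a.e.\ for all $g\in\Zad$. Fix a ball
$B\Subset\tOm$ and a nonnegative $\psi\in C_c^\infty(\tOm)$ with $\psi=2$ on $B$.
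Put $L=M+2\|\Delta\psi\|_\infty$ and $\theta(t)=\min\{1,(t-1)_+\}$, and define
\[
W(x,z,A)=|A|^2+L|z|-\lambda\,\mathbf 1_B(x)\,\theta(|z|).
\]
Take $\lambda$ so large that $\cW_0(\psi e_1,0)<0$, where $e_1$ is the first
coordinate vector. Set $\ep=-m_0(0)>0$. The pair $(0,0)$ has gap $\ep$ and cost
$0$, and every other pair has positive cost. This proves (a).

\textbf{Step 1: $\cW_0(\cdot,0)$ has a minimizer with compact support in
$\tOm$.} Let $u$ be a minimizer, and put $r=|u|$ and $\phi=\min\{r,\psi\}\,e_1$.
We have $|\nabla r|\le|\nabla u|$, and $\theta(|\phi|)=\theta(r)$ on $B$. Hence
\begin{align*}
\cW_0(u,0)-\cW_0(\phi,0)
&\ge\int_{\{r>\psi\}}\big(|\nabla r|^2-|\nabla\psi|^2+L(r-\psi)\big)\\
&\ge\int\big(2\nabla\psi\cdot\nabla(r-\psi)_++L(r-\psi)_+\big)
=\int(L-2\Delta\psi)(r-\psi)_+\ge0 .
\end{align*}
So $\cW_0(\phi,0)=-\ep$. In particular $\phi\ne0$. Since $\phi$ has compact
support in $\tOm$, it belongs to $X_h$ for small $h$.

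\textbf{Step 2: the nonlocal minimum is strictly lower.} The kernel $Q_h$ is
nonnegative, and $0<\|Q_h\|_1\le1$ by \eqref{eq:mass}. Thus
$|\widehat{Q_h}(\xi)|<1$ for $\xi\neq0$. Plancherel's theorem gives
$\|D_h\phi\|_2<\|\nabla\phi\|_2$, so $\cW_h(\phi,0)<-\ep$. As $W$ is even in
$(z,A)$, every $g\in\Zad$ satisfies
\[
m_h(g)\le\tfrac12\big(\cW_h(\phi,g)+\cW_h(-\phi,g)\big)=\cW_h(\phi,0)<-\ep .
\]
Every admissible pair of $P_h(\ep)$ therefore has $\cW_h(u,g)<0$. Since
$L|u|-g\cdot u\ge0$, it follows that
\begin{equation}\label{eq:negative}
\|D_hu\|_2^2<\lambda\int_B\theta(|u|)\le\lambda\int_{\{|u|>1\}}|u|^2 .
\end{equation}

\textbf{Step 3: small states violate \eqref{eq:negative}.} If (b) fails for every
$\gamma>0$, there are $h_j\to0^+$ and admissible states $u_j$ with
$\|u_j\|_2\to0$. By \eqref{eq:negative}, $u_j\ne0$, so $D_{h_j}u_j\neq0$ by
\eqref{eq:poincare}. By Lemma~\ref{lem:compact}, a subsequence of
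$f_j=u_j/\|D_{h_j}u_j\|_2$ converges strongly in $L^2$. The measure of
$\{|u_j|>1\}$ tends to $0$, so \eqref{eq:negative} gives
\[
1<\lambda\int_{\{|u_j|>1\}}|f_j|^2\to0 ,
\]
a contradiction.
\end{proof}

\begin{remark}[The step that fails in \cite{S}]
Case~2 of the proof of \cite[Theorem 4.10]{S} treats a state $u$ whose gap
equals $\ep$. It uses the intermediate value theorem to find admissible states
$tu+(1-t)v_s$, where $v_s$ minimizes the nonlocal energy, and asserts that one
can take $t\to1$. The intermediate value theorem gives no such control on $t$.
In the example $u=0$ and the $v_s$ are bounded in $L^2$, so (b) keeps $t$ away
from $1$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

A fixed positive tolerance gives convergence of optimal pairs except at
countably many values. Those values come from non-global local minimizers of
the limiting energy, and convergence can fail there. A vanishing enlargement of
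the tolerance removes all exceptions. In particular, it approximates the local
problem with an exact minimization constraint, the case considered in
\cite{CS}.

We leave two questions open. The numbers $\tau_h$ come from a diagonal argument
and depend on the data, and we do not know an explicit rate for regular
integrands. Also, our counterexample uses the dependence of $W$ on $z$. We do
not know whether convergence can fail for quasiconvex densities that depend on
the gradient alone.

\end{document}
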